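\documentclass[conference]{IEEEtran}
\usepackage{mathtools}
\usepackage{amsthm, amssymb}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ra}{R^{\star}}
\newcommand{\Rs}{R^{\star}_{\textnormal{s}}}
\newcommand{\Rus}{R^{\star}_{\textnormal{u},\textnormal{s}}}
\newcommand{\RLB}{R_{\textnormal{LB}}}
\newcommand{\E}{\mathbb{E}}

\title{Coded Placement Makes Selfish Caching Order Optimal for Symmetric File Demand Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A cache is selfish if its content depends only on files that its owner may request. For symmetric file demand sets, where each of $N$ files interests $\alpha$ of the $K$ users, Brunero and Elia proved that selfish uncoded placement loses an unbounded factor in worst-case load against standard coded caching. We remove the assumption of uncoded placement. For $N \geq K$ and every cache size, we determine the optimal selfish load within a factor of $9$, and show that it is at most $9$ times the optimal load of arbitrary schemes, selfish or not. The unbounded loss therefore disappears once caches may code across files. For $\alpha \geq 2$ we also prove a converse for all selfish placements, including nonlinear ones. It is asymptotically exact when $\alpha/K \to 0$ and the cache size approaches the size of a demand set, and it is exact for $\alpha = 2$ on the upper half of the memory range.
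\end{abstract}

\section{Introduction}

Storage at the receivers lets a network move part of its traffic away from the busiest hours. Maddah-Ali and Niesen (MAN)~\cite{MAN} showed that this storage also allows one coded transmission to serve many users with different requests. When there are at least as many files as users, their scheme is optimal among schemes with uncoded placement~\cite{WTP, YMA1} and is within a factor of about $2$ of the unrestricted optimum~\cite{YMA2}. The scheme asks every user to store part of every file, including files that the user would never request.

\subsection{Selfish Caching and Coded Placement}

Suppose that each user makes requests only from its own file demand set (FDS), and that its cache must be computed from that set alone. Chang and Wang~\cite{CW} showed that this selfish restriction can increase the load already with two users, a case examined further in~\cite{CWP}. For many users, order-optimality results are known for libraries made of common and group-specific files~\cite{ZWAP, BE3} and for location-based content on a ring~\cite{WCKC}.

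The work closest to ours is that of Brunero and Elia~\cite{BE1, BE2}. They introduced the symmetric FDS structure, in which each file interests $\alpha$ of the $K$ users. Let $\gamma$ be the cache size as a fraction of the library, and let $\gamma_\alpha = K\gamma/\alpha$ be the cache size as a fraction of an FDS. By~\cite[Theorem~1]{BE1}, the load of every scheme with selfish \emph{and uncoded} placement is at least the piecewise linear curve whose values at the integers $K\gamma \in \{0, \dots, \alpha\}$ are
\begin{equation}\label{eq:BE}
  \RLB = \frac{K(1-\gamma_\alpha)}{K\gamma+1}\,\big[(K-\alpha)\gamma+1\big].
\end{equation}
For fixed ratios $0 < \gamma < \alpha/K < 1$, this load grows linearly in $K$, while the MAN load stays bounded. The proof uses the partition of each file according to the caches that hold its bits, so it does not cover coded placement.

In the standard problem, coding across files in the caches is known to help~\cite{MAN, CFL, GV}, but by~\cite{YMA2} only by a constant factor. One might therefore expect~\eqref{eq:BE} to hold up to a constant for all selfish schemes. We show that it does not, and we find the expression that replaces it.

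\subsection{Main Contributions}

All our results concern the worst-case load for the symmetric FDS structure, with at least as many files as users and with no limit on subpacketization.

First, we show that the optimal selfish load is, up to universal constants, the expression~\eqref{eq:BE} \emph{without its bracketed factor}. It is also at most $9$ times the optimal load of unrestricted schemes. The main step is a selfish placement that supports the MAN delivery. A user who may not store a subfile stores instead combinations of other files, from which it can compute a substitute for that subfile. The requesting user turns the substitute into the subfile with a parity from its own cache.

Second, we prove a converse for arbitrary selfish placements with $\alpha \geq 2$. Another scheme meets it, leading constant included, when $\alpha/K \to 0$ and $\gamma_\alpha \to 1$. For $\alpha = 2$ the converse is exact whenever $\gamma_\alpha \geq 1/2$.

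Third, we show that the linear growth in~\eqref{eq:BE} persists if caches combine only files that interest the same set of users. Coding across such classes of files is thus necessary.

\subsection{Paper Outline}

Section~\ref{sec:model} gives the model. Section~\ref{sec:results} states the results, proves them in Sections~\ref{sec:ach}--\ref{sec:gap}, and works through a small instance in Section~\ref{sec:example}. Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}

We write $[n] = \{1, \dots, n\}$ and $[a:b] = \{a, \dots, b\}$, and we use calligraphic letters for sets. We abbreviate $\mc{S} \cup \{k\}$ and $\mc{S} \setminus \{k\}$ as $\mc{S} \cup k$ and $\mc{S} \setminus k$. Entropies are measured in units of one file. Inside an entropy or a mutual information, a set of files stands for the contents of those files. If the set $\mc{A}$ is random, then $\E\, I(Y; \mc{A})$ is the average of $I(Y; \mc{A})$ over its fixed realizations.

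\section{System Model}\label{sec:model}

A server holds $N$ independent files, each uniform on $\{0,1\}^B$, and reaches $K$ users over a noiseless broadcast link. Before the requests are known, user $k$ stores a function $Z_k$ of the library, of at most $MB$ bits. Each user then requests one file of its FDS, and the demand becomes known to all. The server broadcasts at most $RB$ bits, from which every user must recover its file with the help of its cache. This must be possible for every demand.

\begin{definition}[Symmetric $(K, \alpha, F)$ FDS Structure~\cite{BE1}]
  Let $\alpha \in [K]$. For each $\mc{S} \subseteq [K]$ of size $\alpha$, the library contains a class $\mc{W}_{\mc{S}} = \{W_{f,\mc{S}} : f \in [F]\}$ of $F$ files. The FDS of user $k$ is $\mc{F}_k = \bigcup_{\mc{S} \ni k} \mc{W}_{\mc{S}}$.
\end{definition}

Thus $N = F\binom{K}{\alpha}$ and $|\mc{F}_k| = \alpha N/K$. As in~\cite{BE1}, we assume $N \geq K$, which is automatic unless $\alpha = K$. We put
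\begin{equation}
  \gamma = \frac{M}{N}, \quad t = K\gamma, \quad \gamma_\alpha = \frac{t}{\alpha}, \quad \delta = \frac{\alpha}{K}.
\end{equation}

\begin{definition}[Selfish Placement]
  A placement is \emph{selfish} if each $Z_k$ is a function of the files in $\mc{F}_k$. A selfish placement is \emph{class-wise} if $Z_k = (Z_{k,\mc{S}} : \mc{S} \ni k)$ with each $Z_{k,\mc{S}}$ a function of $\mc{W}_{\mc{S}}$. It is \emph{uncoded} if each $Z_k$ is a subset of the bits of the files.
\end{definition}

\begin{example}
  In the $(3,2,1)$ structure, user $1$ may request $W_{1,\{1,2\}}$ or $W_{1,\{1,3\}}$. Storing their XOR is selfish but not class-wise. No selfish cache of user $1$ depends on $W_{1,\{2,3\}}$.
\end{example}

A pair $(t,R)$ is achievable if it is a limit of pairs attained by schemes, where $B$ may be chosen freely. Let $\Ra(t)$, $\Rs(t)$ and $\Rus(t)$ be the least achievable loads under arbitrary, selfish, and uncoded selfish placement, respectively. Then $\Ra \leq \Rs \leq \Rus$. All three functions are nonincreasing, are convex by memory sharing, and vanish for $t \geq \alpha$, where a cache can hold its whole FDS.

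\section{Main Results}\label{sec:results}

The following theorem characterizes the selfish load with no further restriction on placement or delivery.

\begin{theorem}\label{thm:main}
  Consider a symmetric $(K,\alpha,F)$ FDS structure with $N \geq K$. For real $t \in [0,\alpha]$, let
  \begin{equation}
    R_0(t) = \frac{K(1-\gamma_\alpha)}{K\gamma+1}.
  \end{equation}
  Then
  \begin{equation}\label{eq:main1}
    \tfrac{1}{4} R_0(t) \leq \Ra(t) \leq \Rs(t) \leq 9 R_0(t),
  \end{equation}
  and moreover
  \begin{equation}\label{eq:main2}
    \Rs(t) \leq 9 \Ra(t).
  \end{equation}
\end{theorem}

Up to a constant, a selfish scheme therefore attains both the local gain $1-\gamma_\alpha$ and the MAN coding gain $K\gamma+1$. Dividing~\eqref{eq:BE} by the upper bound in~\eqref{eq:main1} shows what is lost by leaving the caches uncoded.

\begin{corollary}
  In the setting of Theorem~\ref{thm:main}, for every $t \in [0:\alpha-1]$,
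  \begin{equation}
    \frac{\Rus(t)}{\Rs(t)} \geq \frac{(K-\alpha)\gamma+1}{9}.
  \end{equation}
  For fixed $0 < \gamma < \delta < 1$, the right side grows linearly in $K$.
\end{corollary}

Theorem~\ref{thm:main} follows from the next two results, which also give finer information.

\begin{theorem}[Achievability]\label{thm:ach}
  Consider a symmetric $(K,\alpha,F)$ FDS structure.
  \begin{enumerate}
    \item[(a)] For every $\tau \in [0:\alpha]$, we have $\Rs(t_\tau) \leq \frac{K-\tau}{\tau+1}$, where
    \begin{equation}\label{eq:ttau}
      t_\tau = \tau + (1-\delta)\,\tau\Big(1+\frac{\tau-1}{\alpha}\Big).
    \end{equation}
    \item[(b)] For every $\tau \in [0:\alpha-1]$,
    \begin{equation}\label{eq:pairs}
      \Rs\Big(\frac{\alpha+\tau}{2}\Big) \leq \frac{K}{\tau+1}\Big(1-\frac{\tau}{\alpha}\Big).
    \end{equation}
  \end{enumerate}
\end{theorem}

The load in part~(a) is exactly the MAN load at $t = \tau$. It is reached selfishly by multiplying the memory by less than $3$, and by about $2-\delta$ when $\tau$ is small relative to $\alpha$.

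\begin{theorem}[Converse]\label{thm:conv}
  Consider a symmetric $(K,\alpha,F)$ FDS structure and $t \in [0,\alpha]$.
  \begin{enumerate}
    \item[(a)] For every $r \in [\alpha]$,
    \begin{equation}\label{eq:convA}
      \Ra(t) \geq \frac{N}{\lceil rN/K \rceil}\Big(1-\frac{t}{r}\Big).
    \end{equation}
    \item[(b)] If $\alpha \geq 2$, then
    \begin{equation}\label{eq:convB}
      \Rs(t) \geq \frac{2(K-\alpha+1)}{\alpha}\,(1-\gamma_\alpha).
    \end{equation}
    \item[(c)] Every scheme with class-wise selfish placement has load $R \geq (K-\alpha+1)(1-\gamma_\alpha)$.
  \end{enumerate}
\end{theorem}

For $t \in [\alpha-1,\alpha]$, the curve $\RLB$ coincides with the bound in part~(c). On this interval, part~(b) says that coded placement can lower that curve by a factor of at most $\alpha/2$. The next corollary shows that this factor is asymptotically attained for $t \geq \alpha - 1/2$ as $\delta \to 0$.

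\begin{corollary}\label{cor:sharp}
  If $\alpha \geq 2$ and $\alpha/2 \leq t < \alpha$, then
  \begin{equation}\label{eq:sharp}
    1-\frac{\alpha-1}{K} \leq \frac{\Rs(t)}{2(1-\gamma_\alpha)/\delta} \leq \frac{\alpha}{\lfloor 2t \rfloor-\alpha+1}.
  \end{equation}
  Hence $\Rs(t) = (2+o(1))(1-\gamma_\alpha)/\delta$ along every sequence of such parameters with $\delta \to 0$ and with either $\gamma_\alpha \to 1$ or $t \geq \alpha-1/2$. For $\alpha = 2$ and all $K \geq 2$,
  \begin{equation}\label{eq:two}
    \Rs(t) = (K-1)(1-t/2), \quad t \in [1,2].
  \end{equation}
\end{corollary}

\begin{proof}
  The lower bounds are~\eqref{eq:convB}. For the upper bound in~\eqref{eq:sharp}, take $\tau = \lfloor 2t \rfloor-\alpha$ in~\eqref{eq:pairs}. Since $(\alpha+\tau)/2 \leq t$, memory sharing with $(\alpha,0)$ gives $\Rs(t) \leq 2K(1-\gamma_\alpha)/(\tau+1)$. The right side of~\eqref{eq:sharp} equals $1$ for $t \geq \alpha-1/2$ and is at most $1/(2\gamma_\alpha-1)$ for $\gamma_\alpha > 1/2$. This gives the asymptotic statement.

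  For~\eqref{eq:two}, it remains to achieve the pair $(1,(K-1)/2)$, for which we use the usual cycle code of index coding. Store one half of each file at each of its two users. User $k$ then needs a half-file $u_k$ stored at some user $\pi(k) \neq k$. The map $\pi$ has a cycle $k_1, \dots, k_m$. Send $u_{k_i} \oplus u_{k_{i+1}}$ for $i \in [m-1]$, and send $u_k$ for each $k$ off the cycle. Every user on the cycle knows one of the $u_{k_i}$ and so recovers them all. In total $K-1$ half-files are sent.
\end{proof}

\subsection{Proof of the Achievable Loads}\label{sec:ach}

Both schemes use the XOR delivery of~\cite{MAN}, in the following form. We take $B$ divisible enough for all the splittings below.

\begin{lemma}\label{lem:delivery}
  Fix a demand. Suppose that for each user $k$ and each $\mc{T} \subseteq [K] \setminus k$ of size $\tau$, there is a string $V_{k,\mc{T}}$ of $\ell$ bits, determined by the library, that every user in $\mc{T}$ can compute from its cache. Suppose also that user $k$ can recover its file from $Z_k$ and the strings $V_{k,\mc{T}}$. Then the demand can be served with load $\binom{K}{\tau+1}\ell/B$.
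\end{lemma}

\begin{proof}
  For each $\mc{J} \subseteq [K]$ of size $\tau+1$, send $\bigoplus_{k \in \mc{J}} V_{k,\mc{J} \setminus k}$. Each $k \in \mc{J}$ can compute all the terms other than its own.
\end{proof}

We first prove Theorem~\ref{thm:ach}(a). The case $\tau = 0$ is trivial, so let $\tau \in [\alpha]$. Fix a finite field of characteristic $2$ with distinct elements $x_1, \dots, x_K$, and regard all strings as vectors over it.

\subsubsection{Grouping the Subfiles}

Split each file $W_{f,\mc{S}}$ into $\binom{K}{\tau}$ equal subfiles $W_{f,\mc{S},\mc{T}}$, one for each $\mc{T} \subseteq [K]$ of size $\tau$. The \emph{defect} of such a subfile is $p = |\mc{T} \setminus \mc{S}|$. It counts the users who would store the subfile in the MAN scheme but may not do so here.

For each possible defect $p \geq 1$, define integers $L = L_p \geq 2$ and $c = c_p$ by
\begin{equation}\label{eq:euclid}
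  \alpha-\tau = (L-2)p+c, \quad 0 \leq c \leq p-1.
\end{equation}
A \emph{group} of defect $p$ is an ordered tuple $(f, \mc{Q}, \mc{C}, \mc{P}_1, \dots, \mc{P}_L)$, where $f \in [F]$ and the other entries are pairwise disjoint subsets of $[K]$ with
\begin{equation}
  |\mc{Q}| = \tau-p, \quad |\mc{C}| = c, \quad |\mc{P}_1| = \dots = |\mc{P}_L| = p.
\end{equation}
The group has $L$ \emph{slots}. Slot $i$ is attached to the subfile $W_{f,\mc{S}_i,\mc{T}_i}$, where
\begin{equation}\label{eq:slot}
  \mc{S}_i = \mc{Q} \cup \mc{C} \cup \bigcup_{m \neq i} \mc{P}_m, \qquad \mc{T}_i = \mc{Q} \cup \mc{P}_i.
\end{equation}
By~\eqref{eq:euclid} we have $|\mc{S}_i| = \alpha$. Also $|\mc{T}_i| = \tau$ and $\mc{T}_i \setminus \mc{S}_i = \mc{P}_i$, so this subfile has defect $p$.

Every subfile $W_{f,\mc{S},\mc{T}}$ of defect $p$ is attached to some slot. Indeed, take $\mc{Q} = \mc{S} \cap \mc{T}$ and $\mc{P}_1 = \mc{T} \setminus \mc{S}$, and divide the $(L-1)p+c$ elements of $\mc{S} \setminus \mc{T}$ among $\mc{P}_2, \dots, \mc{P}_L$ and $\mc{C}$. Permutations of $[K]$ act transitively on the pairs $(\mc{S},\mc{T})$ of defect $p$. Hence all subfiles of defect $p$ are attached to the same number $n_p \geq 1$ of slots. Split each of them into $n_p$ equal \emph{packets} and put one packet in each of its slots. Every group now holds $L$ packets $w_1, \dots, w_L$ of equal length, and every packet lies in exactly one group.

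\subsubsection{Placement}

A subfile $W_{f,\mc{S},\mc{T}}$ of defect $0$ is stored by the users in $\mc{T}$. For each group:
\begin{itemize}
  \item every user in $\mc{Q}$ stores $w_1, \dots, w_L$;
  \item every user in $\mc{C}$ stores $s = \sum_{m=1}^{L} w_m$;
  \item for each $i \in [L]$, every user in $\mc{P}_i$ stores
  \begin{equation}\label{eq:ab}
    a_i = \sum_{m \neq i} w_m \quad \text{and} \quad b_i = \sum_{m \neq i} x_m w_m.
  \end{equation}
\end{itemize}
The pair~\eqref{eq:ab} consists of two Reed--Solomon parities with the $i$-th packet left out. The placement is selfish, since by~\eqref{eq:slot} we have $\mc{Q} \cup \mc{C} \subseteq \mc{S}_m$ for all $m$ and $\mc{P}_i \subseteq \mc{S}_m$ for all $m \neq i$.

A group of $L$ packets occupies $(\tau-p)L+c+2pL$ packet lengths over all the caches. Each bit of a subfile of defect $p \geq 1$ therefore costs $\tau+p+c/L$ bits of storage. From~\eqref{eq:euclid} and $p \leq \tau$ we get $L \geq 2+\lfloor (\alpha-\tau)/\tau \rfloor > \alpha/\tau$, and so
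\begin{equation}
  \frac{c}{L} \leq \frac{(p-1)\tau}{\alpha} \leq \frac{p(\tau-1)}{\alpha}.
\end{equation}
The cost per bit is thus at most $\tau+p(1+(\tau-1)/\alpha)$, and this also holds for $p = 0$. The mean of $p$ over the subfiles of a file is $\tau(1-\delta)$, so all the caches together hold at most $t_\tau NB$ bits. The family of groups and the packet lengths are invariant under permutations of the users. Hence all caches have the same size, and $KM/N \leq t_\tau$.

\subsubsection{Delivery}

Let user $k$ request $W_{f,\mc{S}}$, so that $k \in \mc{S}$. It stores every subfile $W_{f,\mc{S},\mc{T}}$ with $k \in \mc{T}$: either the defect is $0$, or $k$ belongs to $\mc{Q} = \mc{S} \cap \mc{T}$ in the group of each packet of that subfile.

Now let $k \notin \mc{T}$. If the defect is $0$, put $V_{k,\mc{T}} = W_{f,\mc{S},\mc{T}}$. Otherwise, consider a packet of this subfile, say the packet $w_i$ of its group. Then $\mc{S} = \mc{S}_i$ and $\mc{T} = \mc{T}_i$, so $k$ lies either in $\mc{C}$ or in some $\mc{P}_j$ with $j \neq i$. We define a substitute $v$ for $w_i$ in each case.
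\begin{itemize}
  \item If $k \in \mc{C}$, let $v = a_i$. Then $w_i = s-v$.
  \item If $k \in \mc{P}_j$, let $v = b_i-x_j a_i$. We have
  \begin{align}
    b_j-x_j a_j &= \sum_{m=1}^{L} (x_m-x_j)w_m, \\
    v &= \sum_{m \neq i} (x_m-x_j)w_m,
  \end{align}
  where the first line holds because the term $m = j$ is zero. Hence $w_i = (b_j-x_j a_j-v)/(x_i-x_j)$.
\end{itemize}
In both cases $v$ is as long as $w_i$, and user $k$ obtains $w_i$ from $v$ and its cache. Moreover, $v$ is a function of $(a_i,b_i)$. This pair is stored by the users in $\mc{P}_i$ and can be computed by the users in $\mc{Q}$, so every user in $\mc{T}$ can compute $v$.

Let $V_{k,\mc{T}}$ be the concatenation of the substitutes for all packets of $W_{f,\mc{S},\mc{T}}$. Lemma~\ref{lem:delivery} applies with $\ell = B/\binom{K}{\tau}$ and gives the load $(K-\tau)/(\tau+1)$ for every demand. This proves part~(a).

\subsubsection{The Scheme for Large Caches}

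For part~(b), we start from the uncoded placement of~\cite{BE2}. Each file $W_{f,\mc{S}}$ is split into $\binom{\alpha}{\tau}$ equal subfiles $W_{f,\mc{S},\mc{T}}$ with $\mc{T} \subseteq \mc{S}$ and $|\mc{T}| = \tau$, and the users in $\mc{T}$ store $W_{f,\mc{S},\mc{T}}$. We then add parities that let a user trade a row of a square array for a column, an exchange familiar from product-matrix regenerating codes~\cite{RSK}.

For each user $k$, list as $u_1, \dots, u_n$ all the subfiles with $k \in \mc{S} \setminus \mc{T}$. Cut each $u_i$ into $n$ equal pieces $u_{i,1}, \dots, u_{i,n}$. User $k$ stores in addition
\begin{equation}\label{eq:sym}
  u_{i,j} \oplus u_{j,i}, \quad 1 \leq i < j \leq n.
\end{equation}
These parities are less than half as long as $u_1, \dots, u_n$ together. The cache size is therefore at most a fraction $\frac{\tau}{\alpha}+\frac{1}{2}(1-\frac{\tau}{\alpha})$ of the FDS, which means $t \leq (\alpha+\tau)/2$.

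Suppose that the missing subfiles of the file requested by user $k$ are the $u_i$ with $i \in \mc{D}$. By~\eqref{eq:sym}, it suffices to deliver the pieces $u_{j,i}$ with $j \in [n]$ and $i \in \mc{D}$. Their total length is $(1-\tau/\alpha)B$. Let $V_{k,\mc{T}}$ consist of those pieces for which $u_j$ has the label $\mc{T}$. All users in $\mc{T}$ store it. Each $\tau$-subset $\mc{T}$ of $[K] \setminus k$ labels exactly $F\binom{K-\tau-1}{\alpha-\tau-1}$ of the $u_j$. Hence, whatever the demand, all these strings have the same length $\ell = (1-\tau/\alpha)B/\binom{K-1}{\tau}$. Lemma~\ref{lem:delivery} now gives~\eqref{eq:pairs}. \qed

\subsection{Proof of the Converse Bounds}\label{sec:conv}

Fix a scheme with parameters $(t,R)$. The bounds to be proved are linear in $(t,R)$, so they pass to limits. We use a standard variant of Shearer's inequality~\cite{CGFS}, whose short proof we include.

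\begin{lemma}\label{lem:shearer}
  Let $Y$ be a function of the library. If a random set of files $\mc{A}$ contains each file with probability at most $\rho$, then $\E\, I(Y;\mc{A}) \leq \rho H(Y)$.
\end{lemma}

\begin{proof}
  Number the files $W_1, \dots, W_N$, and let $e_n = I(Y;W_n \mid W_1, \dots, W_{n-1})$. As the files are independent, conditioning on only some of $W_1, \dots, W_{n-1}$ gives a value of at most $e_n$. By the chain rule, $I(Y;\mc{A}) \leq \sum_{n : W_n \in \mc{A}} e_n$ for each fixed $\mc{A}$. Take expectations, and use $e_n \geq 0$ and $\sum_n e_n = H(Y)$.
\end{proof}

\subsubsection{Arbitrary Placement}

Part~(a) combines Lemma~\ref{lem:shearer} with several transmissions, in the manner of the cut-set bound of~\cite{MAN}. Let $m = \lceil rN/K \rceil$. There are sets $\mc{E}_k \subseteq \mc{F}_k$ with $|\mc{E}_k| \leq m$ such that each file lies in exactly $r$ of them. To see this, join a source to each file with capacity $r$, each file to its $\alpha$ users with capacity $1$, and each user to a sink with capacity $m$. Sending $r/\alpha$ along every file--user edge brings $rN/K$ to each user and saturates the source. So an integral flow also saturates the source, and it defines the sets $\mc{E}_k$.

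Choose $m$ demands in which each user $k$ requests every file of $\mc{E}_k$ at least once, and let $Y$ collect the $m$ transmissions. Then $H(\mc{E}_k \mid Y) \leq H(Z_k) \leq M$. Lemma~\ref{lem:shearer}, applied to $\mc{E}_k$ with $k$ uniform, gives
\begin{equation}
  rN-KM \leq \sum_{k=1}^{K} I(Y;\mc{E}_k) \leq rH(Y) \leq rmR.
\end{equation}
Since $KM = tN$, this is~\eqref{eq:convA}.

\subsubsection{A Family of Demands for Selfish Placement}

From now on the placement is selfish. For $\mc{I} \subseteq [K]$, write $\mc{F}_{\mc{I}} = \bigcup_{i \in \mc{I}} \mc{F}_i$. The letter $\mc{G}$ will always denote a subset of $[K]$ of size $\alpha-1$.

For each $\mc{G}$ and each $f \in [F]$, fix a demand in which every $k \notin \mc{G}$ requests $W_{f,\mc{G} \cup k}$. The users in $\mc{G}$ make any valid requests. Let $Y_{\mc{G}}$ collect the $F$ corresponding transmissions. Then $H(Y_{\mc{G}}) \leq FR$, and each $k \notin \mc{G}$ recovers the class $\mc{W}_{\mc{G} \cup k}$ from $(Y_{\mc{G}},Z_k)$. For $k \notin \mc{G}$ and $\mc{I}$ disjoint from $\mc{G} \cup k$, it follows that
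\begin{align}
  g_{k,\mc{G}}(\mc{I}) &\coloneqq H(\mc{W}_{\mc{G} \cup k} \mid Z_k, \mc{F}_{\mc{I}}) \notag \\
  &= I(Y_{\mc{G}}; \mc{W}_{\mc{G} \cup k} \mid Z_k, \mc{F}_{\mc{I}}) \notag \\
  &\leq I(Y_{\mc{G}}; \mc{W}_{\mc{G} \cup k}, Z_k \mid \mc{F}_{\mc{I}}) \notag \\
  &\leq I(Y_{\mc{G}}; \mc{F}_k \mid \mc{F}_{\mc{I}}). \label{eq:g}
\end{align}
The last step uses that $Z_k$ is a function of $\mc{F}_k$. The memory constraint gives
\begin{equation}\label{eq:memory}
  \sum_{k=1}^{K} H(\mc{F}_k \mid Z_k) \geq \alpha N-KM = (\alpha-t)N.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:count}
  N = F\binom{K}{\alpha-1}\frac{K-\alpha+1}{\alpha}.
\end{equation}

\subsubsection{Revealing the Demand Sets in Random Order}

Let $\alpha \geq 2$. Give the users independent labels $\theta_1, \dots, \theta_K$, uniform on $[0,1]$. Put $\theta_{\mc{G}} = \min_{i \in \mc{G}} \theta_i$ and $\mc{I}_{\mc{G}} = \{i : \theta_i < \theta_{\mc{G}}\}$. Note that $\mc{I}_{\mc{G}}$ is disjoint from $\mc{G}$.

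Fix the labels and a user $k$. List the classes $\mc{W}_{\mc{G} \cup k}$ with $k \notin \mc{G}$ in nondecreasing order of $\theta_{\mc{G}}$. If a class $\mc{W}_{\mc{G}' \cup k}$ is contained in $\mc{F}_{\mc{I}_{\mc{G}} \setminus k}$, then $\mc{G}'$ meets $\mc{I}_{\mc{G}}$. In that case $\theta_{\mc{G}'} < \theta_{\mc{G}}$, so the class is listed before $\mc{W}_{\mc{G} \cup k}$. Applying the chain rule and dropping some conditioning, we obtain
\begin{align}
  H(\mc{F}_k \mid Z_k) &\leq \sum_{\mc{G} \not\ni k} H(\mc{W}_{\mc{G} \cup k} \mid Z_k, \mc{F}_k \cap \mc{F}_{\mc{I}_{\mc{G}} \setminus k}) \notag \\
  &= \sum_{\mc{G} \not\ni k} g_{k,\mc{G}}(\mc{I}_{\mc{G}} \setminus k).
\end{align}
The equality holds because the files outside $\mc{F}_k$ are independent of $(\mc{F}_k,Z_k)$. Sum over $k$, apply~\eqref{eq:g} and~\eqref{eq:memory}, and average over the labels. This yields
\begin{equation}\label{eq:sumG}
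  (\alpha-t)N \leq \sum_{\mc{G}} \Phi_{\mc{G}},
\end{equation}
where
\begin{equation}
  \Phi_{\mc{G}} = \sum_{k \notin \mc{G}} \E\, I(Y_{\mc{G}}; \mc{F}_k \mid \mc{F}_{\mc{I}_{\mc{G}} \setminus k}).
\end{equation}

We now bound $\Phi_{\mc{G}}$ for a fixed $\mc{G}$. For $\theta \in [0,1]$, let $\mc{J}_\theta = \{i \notin \mc{G} : \theta_i < \theta\}$ and
\begin{equation}
  \phi(\theta) = \E\, I(Y_{\mc{G}}; \mc{F}_{\mc{J}_\theta}).
\end{equation}
The users outside $\mc{G}$ enter $\mc{J}_\theta$ independently, each with probability $\theta$. The expectation is affine in each of these probabilities, so $\phi$ is a polynomial. Differentiating one probability at a time, as in Russo's formula~\cite{Russo}, gives
\begin{align}
  \phi'(\theta) &= \sum_{k \notin \mc{G}} \E\big[I(Y_{\mc{G}};\mc{F}_{\mc{J}_\theta \cup k}) - I(Y_{\mc{G}};\mc{F}_{\mc{J}_\theta \setminus k})\big] \notag \\
  &= \sum_{k \notin \mc{G}} \E\, I(Y_{\mc{G}}; \mc{F}_k \mid \mc{F}_{\mc{J}_\theta \setminus k}).
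\end{align}
We have $\mc{I}_{\mc{G}} = \mc{J}_{\theta_{\mc{G}}}$. The variable $\theta_{\mc{G}}$ is independent of the labels outside $\mc{G}$ and has density $q(\theta) = (\alpha-1)(1-\theta)^{\alpha-2}$. Therefore $\Phi_{\mc{G}} = \int_0^1 q\,\phi'\,d\theta$.

A file lies in $\mc{F}_{\mc{J}_\theta}$ only if one of its $\alpha$ users lies in $\mc{J}_\theta$. By Lemma~\ref{lem:shearer},
\begin{equation}
  \phi(\theta) \leq \psi(\theta) \coloneqq FR\,\big(1-(1-\theta)^{\alpha}\big).
\end{equation}
The difference $\Delta = \psi-\phi$ is nonnegative, $\Delta(0) = 0$, and $q$ is nonincreasing. Integration by parts gives
\begin{equation}
  \int_0^1 q\,\Delta'\,d\theta = q(1)\Delta(1)-\int_0^1 q'\,\Delta\,d\theta \geq 0.
\end{equation}
Consequently $\Phi_{\mc{G}} \leq \int_0^1 q\,\psi'\,d\theta$, that is,
\begin{equation}
  \Phi_{\mc{G}} \leq FR\,\alpha(\alpha-1)\int_0^1 (1-\theta)^{2\alpha-3}\,d\theta = \frac{\alpha}{2}FR.
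\end{equation}
With~\eqref{eq:sumG} we obtain $(\alpha-t)N \leq \frac{\alpha}{2}\binom{K}{\alpha-1}FR$. By~\eqref{eq:count}, this is~\eqref{eq:convB}.

\subsubsection{Class-Wise Placement}

If $\mc{I}$ is disjoint from $\mc{G} \cup k$, then $\mc{F}_{\mc{I}}$ contains no file of $\mc{W}_{\mc{G} \cup k}$. For a class-wise placement, the independence of the classes then gives $g_{k,\mc{G}}(\mc{I}) = H(\mc{W}_{\mc{G} \cup k} \mid Z_k)$. Take $\mc{I} = [k-1] \setminus \mc{G}$ in~\eqref{eq:g} and sum over $k \notin \mc{G}$. By the chain rule,
\begin{equation}
  \sum_{k \notin \mc{G}} H(\mc{W}_{\mc{G} \cup k} \mid Z_k) \leq H(Y_{\mc{G}}) \leq FR.
\end{equation}
Summing over $\mc{G}$ and using subadditivity and~\eqref{eq:memory}, we find $(\alpha-t)N \leq \binom{K}{\alpha-1}FR$. By~\eqref{eq:count}, this is part~(c). \qed

\subsection{Proof of the Constant Gap}\label{sec:gap}

We now derive Theorem~\ref{thm:main} from part~(a) of Theorems~\ref{thm:ach} and~\ref{thm:conv}.

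\subsubsection{The Lower Half of the Memory Range}

Let $0 \leq t \leq \alpha/2$. Take $r = \max\{1,\lceil 2t \rceil\} \in [\alpha]$, and write $r = 2t+y$ with $y \in [0,1]$. Then
\begin{equation}
  (r-t)(4t+2)-r(r+1) = y(1-y) \geq 0.
\end{equation}
Since $N \geq K$, we have $\lceil rN/K \rceil \leq (r+1)N/K$. Thus~\eqref{eq:convA} gives
\begin{equation}\label{eq:low1}
  \Ra(t) \geq \frac{K(r-t)}{r(r+1)} \geq \frac{K}{4t+2}.
\end{equation}

For the upper bound, write $4t/9 = j+z$ with $j$ an integer and $z \in [0,1)$. Then $j \leq 2\alpha/9$. So both values $\tau \in \{j,j+1\}$ satisfy $\tau \leq \alpha$ and $\tau-1 \leq \alpha/4$, and~\eqref{eq:ttau} gives $t_\tau \leq 9\tau/4$. Hence $\Rs(9\tau/4) \leq K/(\tau+1)$ for both values. By convexity,
\begin{equation}
  \Rs(t) \leq \frac{K(1-z)}{j+1}+\frac{Kz}{j+2} = \frac{K(j+2-z)}{(j+1)(j+2)}.
\end{equation}
The inequality of arithmetic and geometric means gives
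\begin{equation}
  (j+2-z)\big(j+z+\tfrac{1}{2}\big) \leq \big(j+\tfrac{5}{4}\big)^2 \leq (j+1)(j+2).
\end{equation}
Therefore
\begin{equation}\label{eq:up1}
  \Rs(t) \leq \frac{K}{4t/9+1/2} \leq \frac{9K}{4(t+1)}.
\end{equation}
Now~\eqref{eq:low1} and~\eqref{eq:up1} imply~\eqref{eq:main2}. They also imply~\eqref{eq:main1}, because $R_0(t) \leq K/(t+1) \leq 2R_0(t)$ in this range.

\subsubsection{The Upper Half of the Memory Range}

Let $\alpha/2 \leq t \leq \alpha$. Since $\alpha N/K$ is an integer, the choice $r = \alpha$ in~\eqref{eq:convA} gives
\begin{equation}\label{eq:low2}
  \Ra(t) \geq \frac{K(1-\gamma_\alpha)}{\alpha}.
\end{equation}
Memory sharing between $\alpha/2$ and $\alpha$, together with~\eqref{eq:up1}, gives
\begin{equation}\label{eq:up2}
  \Rs(t) \leq 2(1-\gamma_\alpha)\,\Rs(\alpha/2) \leq \frac{9K(1-\gamma_\alpha)}{\alpha+2}.
\end{equation}
These two bounds imply~\eqref{eq:main2}. They imply~\eqref{eq:main1} as well, since $\alpha \leq 2(t+1)$ and $t+1 \leq \alpha+2$. \qed

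\subsection{A Detailed Example for the Coded Placement}\label{sec:example}

Consider the $(5,4,1)$ structure and the scheme of Theorem~\ref{thm:ach}(a) with $\tau = 1$. Call $W_i$ the only file that user $i$ never requests. Split it into five subfiles $W_{i,1}, \dots, W_{i,5}$. The MAN placement would put $W_{i,j}$ in cache $j$, which selfishness forbids exactly when $j = i$.

The five subfiles $w_i = W_{i,i}$ have defect $1$. Here $L = 5$, the sets $\mc{Q}$ and $\mc{C}$ are empty, and the groups differ only in the order of the singletons $\mc{P}_i$. We may therefore use the single group with $\mc{P}_i = \{i\}$ and split no further. User $j$ stores the four subfiles $W_{i,j}$ with $i \neq j$, together with $a_j$ and $b_j$ from~\eqref{eq:ab}. This takes $M = t = 6/5$.

The server sends one message for each pair of users. Suppose, for instance, that user $1$ requests $W_2$ and user $2$ requests $W_3$. The MAN message for this pair would be $W_{2,2}+W_{3,1}$, but user $2$ cannot cancel $W_{2,2}$. Our scheme sends
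\begin{equation}
  (b_2-x_1a_2)+W_{3,1}.
\end{equation}
User $2$ stores $a_2$ and $b_2$, so it obtains $W_{3,1}$. User $1$ stores $W_{3,1}$, so it obtains $b_2-x_1a_2$. It then recovers $W_{2,2}$ from
\begin{equation}
  (b_1-x_1a_1)-(b_2-x_1a_2) = (x_2-x_1)W_{2,2}.
\end{equation}

The ten messages give the load $2$ for every demand. By comparison, \eqref{eq:BE} equals $9/4$ at $t = 1$ and $7/6$ at $t = 2$, so every uncoded selfish scheme has load at least $61/30$ at $t = 6/5$. The difference is much larger in larger systems. For $K = 100$, $\alpha = 50$ and $\tau = 10$, we have $t_\tau = 15.9$. Hence $\Rs(16) \leq 90/11 < 8.2$, whereas $\Rus(16) \geq 36$.

\section{Conclusions}\label{sec:concl}

For symmetric file demand sets with $N \geq K$, the optimal worst-case load of selfish caching is of order $K(1-\gamma_\alpha)/(K\gamma+1)$ and is within a factor of $9$ of the unrestricted optimum. The unbounded loss found in~\cite{BE1, BE2} persists under class-wise coding and disappears when caches may combine different classes. We also found the leading constant for $\alpha \geq 2$ when $\alpha/K \to 0$ and $\gamma_\alpha \to 1$, and the exact load for $\alpha = 2$ and $t \in [1,2]$.

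We do not claim that the factor $9$ is best possible, and the exact tradeoff remains open in general. In particular, we do not know whether the memory factor of about $2-\delta$ in Theorem~\ref{thm:ach}(a) is necessary for small caches.

\end{document}
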